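# Beyond Unrolling: A One-Step Analysis of the Inexact Muon Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Implementations of Muon orthogonalize the momentum only approximately. Shulgin, Alrashed, Orabona and Richtárik (2025) modeled this as an additive error $\delta$ in a Linear Minimization Oracle (LMO) and gave a convergence guarantee for smooth stochastic problems in any norm. Their proof follows the standard route, which combines a quadratic descent lemma with an expansion of the momentum error over the whole trajectory. We give a half-page proof that needs neither step. It uses smoothness once, to compare the momentum with the gradient along the entire current step. The mean value theorem turns this comparison into an inequality that telescopes on every sample path, and probability enters through a one-line variance induction. We recover the theorem at full strength, remove one of its terms, and allow any initial momentum.

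## 1 Introduction

Muon (Jordan et al., 2024) trains neural networks by moving each weight matrix against the polar factor of its momentum. This direction solves a linear minimization problem over the unit ball of the spectral norm (Pethick et al., 2025; Kovalev, 2025). In practice it is approximated by a few Newton–Schulz iterations, so the computed direction can be both suboptimal and infeasible.

Shulgin et al. (2025) quantified the cost of this approximation. Their main guarantee is their Theorem 2. In the notation of Sections 2 and 3, it states that

$$
\frac1K\sum_{k=1}^{K}\mathbb E\|\nabla f(x^k)\|_\star\le\frac{1}{1-\delta}\left[\frac{\Delta^0}{K\gamma}+2\rho\sigma\left(\frac1{\alpha K}+\sqrt\alpha\right)+L\gamma\left(\frac{7+3\delta}{2}+\frac{2(1+\delta)}{\alpha}\right)\right].\tag{1}
$$

Their proof first derives a descent inequality from the quadratic upper bound for smooth functions. It then unrolls the momentum error into initialization, drift and noise, and bounds each part through a geometric series.

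This treats the curvature within a step and the drift of the gradient between steps as separate errors. We observe that one estimate covers both. Once the averaged noise is subtracted from the momentum, the same estimate also makes the remaining error telescope together with the objective.

### 1.1 Contributions

- **A one-step proof.** We derive (1) from a single pathwise inequality (Lemma 1). Apart from the two elementary oracle bounds (2), the whole argument is in Appendices A.1 and A.2. It relies on no result from the optimization literature.

- **A stronger statement.** Theorem 1 removes the term $L\gamma(7+3\delta)/2$ from (1) and covers every initial momentum. This also settles a small discrepancy. In the October 2025 version of Shulgin et al., the last display of the proof gives the coefficient $(1+\delta)(7+3\delta)/2$, which exceeds the stated one when $\delta>0$. The stated bound is nevertheless true.

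- **Generalized smoothness by substitution.** Since smoothness is used only once, the same proof covers $(L^0,L^1)$-smooth objectives (Section 3.3).

### 1.2 Related work

The shortest earlier route to bounds of this type that we know is that of Cutkosky and Mehta (2020) for normalized SGD: a descent lemma followed by an unrolled error recursion. Pethick et al. (2025) and Kovalev (2025) treated arbitrary norms, and Shulgin et al. (2025) added the inexact oracle. Unrolling remains in use in recent analyses (e.g., Bolatov et al., 2026).

Later work has relaxed the oracle model. Choudhury et al. (2026) and Qian and Richtárik (2026) describe the oracle through the size and alignment of its output, as in (2) below. Theorem 3.6 of Qian and Richtárik is a layer-wise, $(L^0,L^1)$-smooth relative of (1). In our setting it bounds the best iterate, with $(1+\delta)^2/2$ in place of $(7+3\delta)/2$.

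Each of our ingredients has precedents.

- Comparing the momentum with its noise-free counterpart appears in Bernstein et al. (2018) and, for Muon, in Shen et al. (2025). The latter obtain slightly smaller constants than ours for the exact spectral oracle, averaging over $x^0,\dots,x^{K-1}$.
- Potentials with unsquared error terms are used for normalized error feedback by Khirirat et al. (2024) and Sadiev et al. (2025). Li and Tan (2026) use a potential with a squared tracking error for deterministic Muon.
- Expressing a change in the objective through gradients along the step is standard in nonsmooth optimization (Zhang et al., 2020; Cutkosky et al., 2023).

Our contribution is to arrange these ideas so that one estimate replaces both the descent lemma and the unrolling.

## 2 From the Inexact Oracle to Two Inequalities

Let $\mathcal X$ be a real inner product space with induced norm $\|\cdot\|_2$. Let $\|\cdot\|$ be another norm, with dual norm $\|v\|_\star:=\sup_{\|d\|\le1}\langle v,d\rangle$. We fix $\rho>0$ such that $\|v\|_\star\le\rho\|v\|_2$ for all $v$.

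**The update.** We study the method of Shulgin et al. (2025), with step size $\gamma>0$ and momentum parameter $\alpha\in(0,1]$. Throughout, $\beta:=1-\alpha$.

> **Algorithm 1** (inexact LMO method with momentum)
>
> **Input:** a fixed point $x^0$ and a possibly random momentum $m^0$.
>
> For $k=0,\dots,K-1$:
> 1. Draw a stochastic gradient $g^k=\nabla f(x^k)+\xi^k$.
> 2. Set $m^{k+1}=\beta m^k+\alpha g^k$.
> 3. Obtain $\hat d^k\approx\operatorname{argmin}_{\|d\|\le1}\langle m^{k+1},d\rangle$.
> 4. Set $x^{k+1}=x^k+\gamma\hat d^k$.

**The error model.** The approximation in line 3 has the following meaning.

**Assumption 1 (Inexact LMO).** *There is $\delta\in[0,1)$ such that, for every $k$, some exact minimizer $d^k$ in line 3 satisfies $\|\hat d^k-d^k\|\le\delta$.*

An exact minimizer has $\|d^k\|\le1$ and $\langle m^{k+1},d^k\rangle=-\|m^{k+1}\|_\star$. Replacing it by $\hat d^k$ changes the norm by at most $\delta$ and the inner product by at most $\delta\|m^{k+1}\|_\star$. Hence, as Shulgin et al. observed,

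$$
\|\hat d^k\|\le1+\delta,\qquad (1-\delta)\|m^{k+1}\|_\star\le-\langle m^{k+1},\hat d^k\rangle.\tag{2}
$$

We use nothing else about the oracle.

## 3 Main Theoretical Results

We minimize $f$ over $\mathcal X$ under the usual smoothness condition.

**Assumption 2.** *The function $f$ is differentiable, is bounded below by $f^*$, and satisfies $\|\nabla f(x)-\nabla f(y)\|_\star\le L\|x-y\|$ for all $x,y$.*

Write $\Delta^0:=f(x^0)-f^*$. We first treat the gradient errors $\xi^k$ as arbitrary vectors, and afterwards let them be random.

### 3.1 Pathwise analysis

Define the averaged noise $v^k$, the lag $e_k$ and the potential $\Phi_k\ge0$ by

$$
v^0:=0,\qquad v^{k+1}:=\beta v^k+\alpha\xi^k,
$$

$$
e_k:=\|m^k-v^k-\nabla f(x^k)\|_\star,\qquad \Phi_k:=\frac{f(x^k)-f^*}{\gamma}+\frac{2\beta}{\alpha}\,e_k .
$$

**Lemma 1 (One-Step Inequality).** *Let Assumptions 1 and 2 hold. For any errors $\xi^0,\xi^1,\dots$, any $k$, and any point $y$ of the segment $[x^k,x^{k+1}]$,*

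$$
(1-\delta)\|\nabla f(y)\|_\star\le\Phi_k-\Phi_{k+1}+\frac{2L\gamma(1+\delta)}{\alpha}+2\|v^{k+1}\|_\star.\tag{3}
$$

**Commentary on the Proof.** We bound the distance from $m^{k+1}-v^{k+1}$ to all gradients on the segment at once. At the mean value point, this controls the decrease of $f$. At $y$, it controls the stationarity measure. At $x^{k+1}$, it controls the next lag. The details are in Appendix A.1.

Subtracting $v^k$ is what lets a one-step argument succeed in a general norm. Without it, the triangle inequality charges $\alpha\|\xi^k\|_\star$ per step, which leads to a noise term $\rho\sigma$ instead of $\rho\sigma\sqrt\alpha$. Squaring the full error in $\|\cdot\|_2$ would recover the cancellation of the noise, but it would measure the drift in the wrong norm.

### 3.2 Stochastic case

**Assumption 3.** *For every $k$, $\mathbb E[\xi^k\mid\xi^0,\dots,\xi^{k-1}]=0$ and $\mathbb E\|\xi^k\|_2^2\le\sigma^2$.*

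This holds for an unbiased oracle with variance at most $\sigma^2$ that draws a fresh sample at each call. Shulgin et al. write the conditioning as being on $x^k$. Their proof, like ours, uses that the noise is centered given the past.

**Theorem 1.** *Let Assumptions 1–3 hold. For every $K\ge1$ and every initial momentum $m^0$, Algorithm 1 satisfies*

$$
\frac1K\sum_{k=1}^{K}\mathbb E\|\nabla f(x^k)\|_\star\le\frac1{1-\delta}\left[\frac{\Delta^0}{K\gamma}+\frac{2(1-\alpha)\,\mathbb E e_0}{\alpha K}+2\rho\sigma\sqrt\alpha+\frac{2L\gamma(1+\delta)}{\alpha}\right],\tag{4}
$$

*where $e_0=\|m^0-\nabla f(x^0)\|_\star$. If $m^0=g^0$, then $\mathbb Ee_0\le\rho\sigma$, so (1) holds even without the term $L\gamma(7+3\delta)/2$.*

The initialization $m^0=g^0$ is the one Shulgin et al. adopt in their proof, and (1) needs some such condition. To see this, take $f(x)=x^2/2$ on $\mathbb R$, with $x^0=0$ and $\sigma=\delta=0$. For any $K$, a large enough $m^0$ gives $x^k=-k\gamma$ for all $k\le K$. The left side of (1) is then $\gamma(K+1)/2$, while the right side does not depend on $K$.

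The table compares the steps in the three proofs.

| | Cutkosky and Mehta (2020) | Shulgin et al. (2025) | This paper |
|---|---|---|---|
| Setting | Euclidean, exact | any norm, inexact | any norm, inexact |
| Quadratic upper bound on $f$ | used | used | not used |
| Uses of smoothness | 2 | 4 | 1 |
| Momentum error | unrolled | unrolled | one step |
| Accumulated errors | three geometric series | three geometric series | lag telescopes with $f$, noise by induction |

Balancing the terms of (4) recovers the tuned rate of Shulgin et al. (2025, Corollary 3).

**Corollary 1 (Tuned Parameters).** *In Theorem 1, let $m^0=g^0$ and $L,\Delta^0,\sigma>0$. Put $A:=2L(1+\delta)\Delta^0$ and suppose that $K\ge A/(\rho\sigma)^2$. With*

$$
\alpha=\frac1{\rho\sigma}\sqrt{\frac AK},\qquad \gamma=\sqrt{\frac{\alpha\Delta^0}{2L(1+\delta)K}},
$$

*we have*

$$
\frac1K\sum_{k=1}^{K}\mathbb E\|\nabla f(x^k)\|_\star\le\frac1{1-\delta}\left[4\left(\frac{A\rho^2\sigma^2}{K}\right)^{1/4}+\frac{2\rho^2\sigma^2}{\sqrt{AK}}\right].
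$$

These choices display the coupling those authors found: $\gamma\propto(1+\delta)^{-1/4}$ and $\alpha\propto(1+\delta)^{1/2}$.

### 3.3 Extensions and generalizations

**Generalized smoothness.** Lemma 1 uses smoothness only to compare $\nabla f(x^k)$ with gradients on the current step. The Lipschitz constant may therefore depend on $x^k$. This gives a short proof of a single-layer guarantee of the kind obtained by Qian and Richtárik (2026).

**Corollary 2.** *In Theorem 1, replace the Lipschitz condition of Assumption 2 by*

$$
\|\nabla f(z)-\nabla f(x)\|_\star\le\big(L^0+L^1\|\nabla f(x)\|_\star\big)\|z-x\|\quad\text{whenever }\|z-x\|\le\gamma(1+\delta),
$$

*where $L^0,L^1\ge0$. Suppose that $\kappa:=1-\delta-2L^1\gamma(1+\delta)/\alpha>0$. Then*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|_\star\le\frac1\kappa\left[\frac{\Delta^0}{K\gamma}+\frac{2(1-\alpha)\,\mathbb E e_0}{\alpha K}+2\rho\sigma\sqrt\alpha+\frac{2L^0\gamma(1+\delta)}{\alpha}\right].
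$$

**Other noise models.** Assumption 3 is used in (4) only to bound $\mathbb E\|v^k\|_\star$. For arbitrary noise, including biased or heavy-tailed noise, (4) holds with $\rho\sigma\sqrt\alpha$ replaced by $\frac1K\sum_{k=1}^K\mathbb E\|v^k\|_\star$.

## 4 Conclusion

The guarantee for inexact Muon follows from one Lipschitz estimate, the mean value theorem and a variance induction. The separate curvature term in (1) is unnecessary, because the bound on the momentum lag already holds along the whole step.

## Appendix A: Proofs

### A.1 Proof of Lemma 1 (one-step inequality)

Put $r:=\beta e_k+L\gamma(1+\delta)$ and $R:=r+\|v^{k+1}\|_\star$.

**1. One estimate for the whole step.** Subtracting the recursion for $v$ from that for $m$ gives

$$
m^{k+1}-v^{k+1}-\nabla f(x^k)=\beta\big(m^k-v^k-\nabla f(x^k)\big).
$$

The right side has dual norm $\beta e_k$, and the step has length at most $\gamma(1+\delta)$ by (2). By smoothness, every $z\in[x^k,x^{k+1}]$ therefore satisfies

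$$
\|m^{k+1}-v^{k+1}-\nabla f(z)\|_\star\le r,\qquad\text{and hence}\qquad\|m^{k+1}-\nabla f(z)\|_\star\le R.\tag{5}
$$

**2. The objective.** By the mean value theorem, $f(x^{k+1})-f(x^k)=\gamma\langle\nabla f(w),\hat d^k\rangle$ for some $w\in[x^k,x^{k+1}]$. Using (2) together with (5), first at $y$ and then at $w$, we obtain

$$
\begin{aligned}
(1-\delta)\|\nabla f(y)\|_\star
&\le-\langle m^{k+1},\hat d^k\rangle+(1-\delta)R\\
&\le-\langle\nabla f(w),\hat d^k\rangle+(1+\delta)R+(1-\delta)R\\
&=\frac{f(x^k)-f(x^{k+1})}{\gamma}+2r+2\|v^{k+1}\|_\star .
\end{aligned}
$$

**3. The lag.** At $z=x^{k+1}$, (5) says that $e_{k+1}\le r$. Thus

$$
\alpha r=r-\beta r\le\beta(e_k-e_{k+1})+L\gamma(1+\delta).
$$

Substituting this bound on $r$ into Step 2 gives (3). ∎

### A.2 Proof of Theorem 1

We claim that $\mathbb E\|v^k\|_2^2\le\alpha\sigma^2$ for all $k$. This holds for $v^0=0$. Since $v^k$ is a function of $\xi^0,\dots,\xi^{k-1}$, Assumption 3 gives $\mathbb E\langle v^k,\xi^k\rangle=0$. So, by induction,

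$$
\mathbb E\|v^{k+1}\|_2^2=\beta^2\,\mathbb E\|v^k\|_2^2+\alpha^2\,\mathbb E\|\xi^k\|_2^2\le(\beta^2+\alpha)\,\alpha\sigma^2\le\alpha\sigma^2 .
$$

Jensen's inequality now yields $\mathbb E\|v^k\|_\star\le\rho\sigma\sqrt\alpha$.

Sum (3) with $y=x^{k+1}$ over $k=0,\dots,K-1$, use $\Phi_K\ge0$, and then take expectations:

$$
(1-\delta)\sum_{k=1}^K\mathbb E\|\nabla f(x^k)\|_\star\le\frac{\Delta^0}{\gamma}+\frac{2\beta}{\alpha}\,\mathbb Ee_0+\frac{2KL\gamma(1+\delta)}{\alpha}+2K\rho\sigma\sqrt\alpha .
$$

Dividing by $K(1-\delta)$ gives (4). If $m^0=g^0$, then $\mathbb Ee_0=\mathbb E\|\xi^0\|_\star\le\rho\sigma$. ∎

### A.3 Proof of Corollary 1 (tuned parameters)

The condition on $K$ ensures that $\alpha\le1$. With the stated $\gamma$, the first and last terms in the bracket of (4) each equal $\sqrt{A/(\alpha K)}$. With the stated $\alpha$,

$$
\sqrt{\frac{A}{\alpha K}}=\rho\sigma\sqrt\alpha=\left(\frac{A\rho^2\sigma^2}{K}\right)^{1/4}.
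$$

The remaining term is at most $2\rho\sigma/(\alpha K)=2\rho^2\sigma^2/\sqrt{AK}$. ∎

### A.4 Proof of Corollary 2

At iteration $k$, the proof in Appendix A.1 applies with $L^0+L^1\|\nabla f(x^k)\|_\star$ in place of $L$. The potential is unchanged, since it does not involve $L$. Taking $y=x^k$ in (3) and moving the $L^1$ term to the left gives

$$
\kappa\|\nabla f(x^k)\|_\star\le\Phi_k-\Phi_{k+1}+\frac{2L^0\gamma(1+\delta)}{\alpha}+2\|v^{k+1}\|_\star .
$$

Sum and take expectations as in Appendix A.2, then divide by $K\kappa$. ∎
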